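# Competitive Control over Digital Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal competitive ratio of online linear quadratic control grows with the horizon $T$ when the sensor reaches the controller through a finite-alphabet channel. The system is stabilizable, the costs are positive definite, the disturbances are bounded and adversarial, and the sensor sees the channel outputs. Suppose the spectral radius $\rho$ exceeds one. Over a noiseless $M$-symbol link above the data-rate threshold, the optimal ratio is $(\log T)^{2\log\rho/\log M+o(1)}$. With packet erasures we find the exact exponent of $\log T$ on one side of an explicit threshold, and show exponential growth on the other. For every discrete memoryless channel we prove a lower bound $T^{\alpha-o(1)}$, with $\alpha$ explicit and positive whenever all transition probabilities are positive. We match this bound under a reliability margin, which holds for links above the data-rate threshold with sufficiently rare symmetric errors.

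## I. INTRODUCTION

A controller rarely sees the state it regulates promptly and exactly. Yu, Shi, Chung, Yue and Wierman [1] measured the cost of this for the Linear Quadratic Regulator (LQR) with dynamics $x_{t+1}=Ax_t+Bu_t+w_t$ and adversarial $w_t$. They proved that a constant competitive ratio survives a fixed feedback delay $d$ and inexact predictions. In scalar unstable systems, the delay costs a factor of order $|A|^{2d}$.

Their model bounds the *relative* error of each estimate. As they observe, this is needed because the offline cost can be arbitrarily small. In a networked system, however, delay and error both come from a communication link, and finitely many symbols cannot give relative accuracy at every scale. The sensor must spend time telling the controller how large a disturbance was, and the state grows in the meantime.

This paper therefore fixes only the link and lets the policy trade delay against accuracy. We ask for the best competitive ratio over all encoders and controllers.

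### A. Contributions

All results assume a stabilizable system, positive definite costs, bounded disturbances, a known horizon, and feedback of channel outputs to the sensor. The ratio allows an additive constant. Let $\rho$ be the spectral radius of $A$.

| System and link | Optimal ratio | Result |
|---|---|---|
| $\rho<1$, any link | $\Theta(1)$ | trivial |
| $\rho=1$, noiseless link | $\Theta((\log\log T)^{2\nu})$ | Theorem 3 |
| $\rho>1$, noiseless or erasure link, $\mu<1$ | $(\log T)^{\beta+o(1)}$ | Theorem 1 |
| $\rho>1$, noiseless or erasure link, $\mu>1$ | $\Omega(\mu^T)$ | Theorem 1 |
| $\rho>1$, any memoryless link | at least $T^{\alpha-o(1)}$, tight under (3) | Theorem 2 |

Here $\nu$ is the size of the largest Jordan block on the unit circle, and $\mu,\beta,\alpha$ are defined in Section IV. The lower bounds cover all nonlinear and randomized policies, and hold for each system rather than for selected examples.

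The results separate lost symbols from corrupted ones. A link that erases half its symbols can have a polylogarithmic ratio, while an arbitrarily small rate of symmetric errors forces a polynomial one.

We also show that, for systems without eigenvalues on the unit circle, exact predictions at the sensor restore a constant ratio. The number needed is $\Theta(\log\log T)$ in the polylogarithmic regime, and $\Theta(\log T)$ in the polynomial regime under (3).

### B. Related work

Goel and Hassibi [2] and Sabag, Lale and Hassibi [3] found optimal competitive controllers under exact feedback. Li et al. [4] treat untrusted predictions. Like [1], these works give the controller real-valued observations. The relation between competitive ratio and $\ell_2$ gain that we use appears in [5].

Data-rate theorems decide when a system can be stabilized over noiseless [6], time-varying [7] and noisy [8] links. Conditions of the same form as our $\mu<1$ appear in [7]. Our contribution concerns performance once stabilization is possible. Rate–cost tradeoffs are known for stochastic disturbances [9], and for $H_\infty$ cost when only the initial state is uncertain [10].

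The closest result is by Martins [11], who proved that bit-rate-constrained feedback cannot give an unstable system finite $\ell_p$ gain. Input-to-state stability with nonlinear gains remains possible [12], [13]. Our theorems quantify the obstruction in [11] when an additive constant is allowed. We know of no earlier determination of these growth exponents.

Our policies build on zooming quantizers [14], [15], logarithmic quantization [16], and Wald's sequential test [17]. Zooming out at a fixed geometric rate needs order $\log T$ steps to cross the relevant scales, so the polylogarithmic bound requires a different mechanism. The noisy-channel converse uses a change of measure of the kind used for adaptive channel discrimination [18].

## II. MODEL

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0\in\mathbb R^n,\qquad \|w_t\|\le1,$$
with cost
$$J=\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Q_fx_T .$$
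We assume $Q,R,Q_f\succ0$, and fix $K$ such that $F=A-BK$ has spectral radius below one. Set $w_t=0$ for $t\ge T$, and write $\|w\|_2^2=\sum_t\|w_t\|^2$.

Order the eigenvalues of $A$ as $|\lambda_1|\ge\dots\ge|\lambda_n|$. Put $\rho=|\lambda_1|$ and $h=\sum_i\max\{0,\log|\lambda_i|\}$. Logarithms are natural unless a base is shown, and $\mathbb B$ is the unit ball.

Let $\pi_j(X)$ be the product of the $j$ largest singular values of $X$. This is the norm of the $j$th exterior power of $X$, so Gelfand's formula gives
$$\pi_j(A^L)\ge|\lambda_1\cdots\lambda_j|^L,\qquad \pi_j(A^L)^{1/L}\to|\lambda_1\cdots\lambda_j|. \tag{1}$$

### A. Information over a Channel

The link is a discrete memoryless channel $W(b|a)$ with finite alphabets. The sensor has $d\ge0$ steps of delay and $k\ge0$ exact predictions. At time $t$ it knows $w_0,\dots,w_{t-d+k-1}$ and all earlier channel outputs, and it sends a symbol $a_t$. The controller receives $b_t\sim W(\cdot|a_t)$ and chooses $u_t$ from the outputs received so far.

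The link opens at time $-k$, so every disturbance gets the same warning. Both sides know $T$ and may share a random seed. Except in Corollary 5, $d$ and $k$ do not depend on $T$.

The *$(M,p)$ erasure link* has $M\ge2$ input symbols. It outputs an erasure mark with probability $p<1$, and otherwise outputs the input. For $p=0$ it is noiseless, and output feedback is automatic.

### B. Competitive Ratio

Let $\mathsf{Alg}$ be the cost of a policy, and $\mathsf{Opt}$ the least cost achievable with full knowledge of $w$. Following the weak ratio of [1], define
$$\mathsf{CR}(T)=\inf\{\kappa\ge1:\ \text{some policy has }\mathbb E\,\mathsf{Alg}\le\kappa\,\mathbb E\,\mathsf{Opt}+1\text{ against every adversary}\}.$$
Any other positive additive constant gives the same results.

The adversary may adapt to the past. It must fix each disturbance before that disturbance is applied or shown to the sensor. Our lower bounds use only oblivious adversaries.

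## III. TWO ZOOMING POLICIES

Let $\xi_{t+1}=A\xi_t+w_t$ with $\xi_0=0$. Then $x_t=\xi_t+z_t$, where $z_t=\sum_{i<t}A^{t-1-i}Bu_i$ is known to the controller. Both policies keep an estimate $\hat\xi_t$, starting from zero, and apply
$$u_t=-K(\hat\xi_t+z_t). \tag{2}$$
We describe them for $d=k=0$. Appendix A handles other values.

Time is divided into rounds of at most $L$ steps. Within a round, $\hat\xi_{t+1}=A\hat\xi_t$, and at its end the controller may add a correction. The sensor knows the error $e=\xi-\hat\xi$ at the start of each round. A prime marks values at the start of the next round. We write $v$ for the contribution to $e'$ of the disturbances that occur during the round.

Each policy keeps a radius $D\ge\sigma$, initially equal to a floor $\sigma>0$. Parameters are chosen in the appendix.

### A. Erasure Links: Announce the Scale

We first assign digits to the points of $A^L\mathbb B$. Enclose this ellipsoid in the box given by its principal semi-axes. Repeatedly cut a longest side into $M$ equal parts, and record the part containing the point. Lemma 8 shows that after $m$ digits the centre of the box is within
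$$\Delta_m=\sqrt n\,M\max_j\big(\pi_j(A^L)M^{-m}\big)^{1/j}$$
of the point. For $m\in\{-1,0\}$, the centre is zero.

Every round has length $L$. The sensor keeps a flag, initially 0, and a queue, initially empty. Its message is the flag followed by the queue, padded arbitrarily. If the queue is empty, the flag is instead followed by the digits of $A^Le/D$.

The sensor repeats each symbol until it arrives, so the controller gets a prefix of length $m\sim\mathrm{Bin}(L,1-p)$. The flag is cleared if $m\ge1$. The round is one of two kinds.

* **Refinement (empty queue).** The controller adds $D$ times the centre specified by the $m-1$ digits. Set $D^+=\max\{2\Delta_{m-1}D,\sigma\}$.
* **Announcement (nonempty queue).** There is no correction. Delivered symbols leave the queue. Set $D^+=\Gamma D$, where $\Gamma=2\|A^L\|$.

If $\|e'\|\le D^+$, set $D'=D^+$. Otherwise the sensor **resets**. It sets $D'=2^j\sigma$ for the least integer $j$ with $\|e'\|\le2^j\sigma$, and sets the flag to 1. It replaces the queue by the $H$-digit base-$M$ expansion of $j-1$, followed by a terminal 0.

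Whenever a round with flag 1 is completely erased, the sensor inserts a 1 before the terminal 0. This records how long the announcement was held up.

### B. Noisy Links: Test Before Zooming Out

Fix two inputs $a,a'$ and parameters $q>2$, $\Lambda>1$, $\bar\rho>\rho$ and $L_1<L$. At the start of a round, the sensor sets $I=1$ if $\|e\|^q>\Lambda D^q$, and $I=0$ otherwise. It repeatedly sends $a'$ if $I=1$, and $a$ if $I=0$.

Both sides compute the likelihood ratio $Z_t=\prod W(b|a')/W(b|a)\in[0,\infty]$ of the first $t$ outputs of the round. Let $\tau$ be the first $t$ with $Z_t\ge\Lambda$.

* **Alarm ($\tau\le L_1$).** The round ends after $\tau$ steps with no correction, and $D'=\Lambda^{1/q}\bar\rho^{\,\tau}D$.
* **Refinement (otherwise).** In the remaining $L-L_1$ steps, the sensor uses a block code to send a point of a fixed net of $\Lambda^{1/q}A^L\mathbb B$. It sends the point nearest to $A^Le/D$. The controller adds $D$ times the decoded point, and $D'=\max\{D/4,\sigma\}$.

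The radius depends only on channel outputs, so both sides agree on it even after an error.

## IV. PERFORMANCE BOUNDS

For the $(M,p)$ erasure link, define
$$\varphi(\gamma)=p+(1-p)M^{-\gamma},\qquad \mu=\max_{1\le j\le n}|\lambda_1\cdots\lambda_j|^{2/j}\varphi(2/j).$$
When $p=0$, the condition $\mu<1$ is the classical data-rate condition $\log M>h$.

**Theorem 1 (Erasure links).** *Let $\rho>1$.*

*(a) If $\mu<1$, then $\mathsf{CR}(T)=\Omega((\log T)^\beta)$, and $\mathsf{CR}(T)=O((\log T)^\gamma)$ for every $\gamma>\beta$. Here $\beta\in(0,2)$ solves $\rho^2\varphi(\beta)=1$, that is,*
$$\beta=\log_M\frac{(1-p)\rho^2}{1-p\rho^2}.$$

*(b) If $\mu>1$, then $\mathsf{CR}(T)=\Omega(\mu^T)$.*

The threshold involves all unstable eigenvalues, but the exponent involves only the largest.

For a general channel, define
$$\psi_{aa'}(s)=\sum_{b:\ W(b|a)W(b|a')>0}W(b|a)^sW(b|a')^{1-s},\qquad 0\le s\le1 .$$
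Let $s_*$ be the least $s$ such that $\rho^2\psi_{aa'}(s)\le1$ for some pair of inputs, and put
$$\alpha=\frac{s_*}{1-s_*}.$$
Swapping the inputs shows that $s_*\le1/2$ when it exists. If it does not exist, put $s_*=1$ and $\alpha=\infty$.

Let $\chi_{aa'}=-\log\min_s\psi_{aa'}(s)$ be the Chernoff information. Let $E_W(r)$ be the reliability function: the supremum of $E$ such that, for all large $\ell$, some length-$\ell$ block code has at least $e^{r\ell}$ messages and maximal error probability at most $e^{-E\ell}$. The codes may use feedback.

**Theorem 2 (Noisy links).** *Let $\rho>1$, and let $W$ be any discrete memoryless channel.*

*(a) $\liminf_{T\to\infty}\log\mathsf{CR}(T)/\log T\ge\alpha$.*

*(b) Suppose $\alpha<\infty$. Suppose also that some pair $(a,a')$ attaining $s_*$, some $\theta\in(0,1)$ and some $r>h/(1-\theta)$ satisfy*
$$\min\{\theta\chi_{aa'},\ (1-\theta)E_W(r)\}>2(1+\alpha)\log\rho. \tag{3}$$
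*Then $\mathsf{CR}(T)=T^{\alpha+o(1)}$.*

Condition (3) lets the link spend a fraction $\theta$ of its time on testing and still carry the state reliably.

### A. Proof Sketch for Theorems 1 and 2

The offline cost is comparable to $\|w\|_2^2$, and the additive constant absorbs disturbances smaller than about $T^{-1/2}$. This leaves order $\log T$ dyadic scales, over which the adversary can spread its energy evenly.

On a noiseless link, naming a typical scale takes $\log_M\log T$ steps. This acts as a delay $d$, and the factor $\rho^{2d}$ from [1] becomes $(\log T)^\beta$. For the upper bound, the difficulty is that a new disturbance can interrupt an announcement. Our policy resets only when that disturbance is comparable to the entire current error, so it pays for the new announcement and the factors do not compound.

On a noisy link, the obstacle is false alarms. When $w=0$, the controller can afford a large action only about once in $T$ steps. It must therefore wait for a likelihood ratio of order $\kappa T$ before acting, where $\kappa$ is its competitive ratio. The wait multiplies the expected squared state by about $(\kappa T)^{s_*}$, and solving $\kappa=(\kappa T)^{s_*}$ gives $T^\alpha$. The upper bound uses the potential $D^2+\|e\|^q/D^{q-2}$, with $q$ slightly above $2+2\alpha$.

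### B. Marginally Stable Systems

**Theorem 3.** *Let $\rho=1$, and let $\nu$ be the size of the largest Jordan block of $A$ on the unit circle. On a noiseless link with $M\ge2$,*
$$\mathsf{CR}(T)=\Theta\big((\log\log T)^{2\nu}\big).$$

If $\rho<1$, the policy $u=0$ has a constant ratio. Conversely, a large enough noiseless link with a shared seed can simulate any finite-alphabet channel. Hence, for fixed $k$ and any such channel, a constant ratio is possible exactly when $\rho<1$.

### C. Rare Symbol Errors

**Corollary 4.** *Let $\rho>1$ and $h<\log M$. Suppose each of the $M$ symbols is replaced, with probability $\varepsilon>0$, by a uniformly random different symbol. For all sufficiently small $\varepsilon$, $\mathsf{CR}(T)=T^{\alpha+o(1)}$. Moreover,*
$$\alpha\sim\frac{2\log\rho}{\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.$$

### D. Predictions at the Sensor

**Corollary 5.** *Let $d=0$ and $\rho>1$, and suppose $A$ has no eigenvalue on the unit circle. Let $\rho_-$ be the smallest eigenvalue modulus above one. In the setting of Theorem 1(a), put $\Psi=\beta\log\log T$. In the setting of Theorem 2(b) with $s_*>0$, put $\Psi=s_*\log T$. For each fixed $\epsilon\in(0,1)$:*

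* *if $k\le(1-\epsilon)\Psi/(2\log\rho)$, then $\mathsf{CR}(T)\to\infty$;*
* *if $k\ge(1+\epsilon)\Psi/(2\log\rho_-)$, then $\mathsf{CR}(T)=O(1)$.*

The two thresholds agree for scalar systems. On a noiseless link they then equal $\log_M\log T$, whatever the value of $|A|\in(1,M)$.

## V. NUMERICAL EXAMPLES

We evaluate the formulas for $A=1.1$ and binary inputs. Exponents are rounded, and $o(1)$ terms are omitted.

| Link | Capacity (bits) | $\mathsf{CR}(T)$ |
|---|---|---|
| Noiseless | 1 | $(\log T)^{0.275}$ |
| 50% erasures | 0.5 | $(\log T)^{0.615}$ |
| 1% bit flips | 0.92 | $T^{0.044}$ |

In the last row, $\chi\approx1.61$, and the cutoff-rate bound [19] gives $E_W(r)\ge0.51-r$. With $\theta=0.2$ and $r=0.12$, the left side of (3) exceeds $0.31$ and the right side is below $0.21$. The last two rows show that capacity does not determine which link is asymptotically better.

For a double integrator with positive definite costs and a noiseless link, Theorem 3 gives $\Theta((\log\log T)^4)$.

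## VI. CONCLUDING REMARKS

A digital link creates a delay that grows with the horizon, because the controller has to learn the scale of each disturbance. We found the resulting growth exponent for erasure links with $\mu<1$, and for noisy links satisfying (3).

We have not proved that Theorem 2(a) is tight without (3). The boundary $\mu=1$, the lower-order factors in Theorems 1 and 2, and upper bounds for unreliable links without output feedback also remain open.

## APPENDIX

Throughout, $T$ is large. The positive constants $c,C$ may change between occurrences and never depend on $T$ or $\sigma$. In lower bounds we take $d=0$, which only helps the policy.

When $\rho>1$, fix a real unit vector $\omega_*$ that is not annihilated by a chosen left eigenvector for $\lambda_1$. Then $\|A^t\omega_*\|\ge c\rho^t$ for all $t\ge0$.

### A. Cost and Drift Lemmas

**Lemma 6.** *We have $c\|w\|_2^2\le\mathsf{Opt}\le C\|w\|_2^2$. Every policy has $\mathsf{Alg}\ge c\sum_{t\le T}\|x_t\|^2$. Policy (2) has*
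$$\mathsf{Alg}\le C\Big(\|w\|_2^2+\sum_{t<T}\|\xi_t-\hat\xi_t\|^2\Big).$$

*Proof.* The lower bounds follow from positive definiteness and $w_t=x_{t+1}-Ax_t-Bu_t$. Under (2),
$$x_{t+1}=Fx_t+BK(\xi_t-\hat\xi_t)+w_t.$$
Since $\sum_i\|F^i\|<\infty$, Young's convolution inequality gives the last claim. Taking $\hat\xi=\xi$ bounds $\mathsf{Opt}$. ∎

It suffices to prove upper bounds for $d=k=0$. In general, ignore the predictions, run the estimator $d$ steps late, and multiply its estimate by $A^d$. This multiplies the total squared error by a constant and adds at most $C\|w\|_2^2$.

**Lemma 7.** *Suppose rounds have length at most a constant $L$. Let $e^{(i)}$ be the error at the start of round $i$, and let $v_i$ be that round's disturbance contribution. Suppose $V_i\ge\|e^{(i)}\|^2$, $V_0=\sigma^2$, and*
$$\mathbb EV_{i+1}\le\tfrac12\mathbb EV_i+\sigma^2+G\,\mathbb E\|v_i\|^2 .$$
*Then*
$$\mathbb E\sum_{t<2T}\|\xi_t-\hat\xi_t\|^2\le C(1+G)\,\mathbb E\|w\|_2^2+C\sigma^2T. \tag{4}$$

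*Proof.* Let $\mathcal E_i$ be the sum of $\|w_t\|^2$ over round $i$. Then $\|v_i\|^2\le C\mathcal E_i$, and each squared error within that round is at most $C(V_i+\mathcal E_i)$. Sum the assumed inequality over the first $2T$ rounds, which cover all $t<2T$. ∎

### B. Proof of the Upper Bound in Theorem 1

**Lemma 8.** *After $m$ digits, the centre of the box is within $\Delta_m$ of the encoded point.*

*Proof.* The cases $m\le0$ are immediate. Otherwise, let $\ell$ be the largest remaining half-side, and suppose $j$ different sides have been cut. Each was a longest side just before its last cut, so its half-length is now at least $\ell/M$. The product of these $j$ half-lengths is at most $\pi_j(A^L)M^{-m}$. The distance to the centre is therefore at most $\sqrt n\,\ell\le\Delta_m$. ∎

*Parameters.* Fix $\gamma>\beta$, so that $\rho^2\varphi(\gamma)<1$. For $m\sim\mathrm{Bin}(L,1-p)$ and any $y$, we have $\mathbb EM^{-ym}=\varphi(y)^L$. Hence
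$$\mathbb E\Delta_{m-1}^2\le nM^4\sum_j\pi_j(A^L)^{2/j}\varphi(2/j)^L .$$
By (1) and $\mu<1$, we can fix $L$ so large that
$$4\,\mathbb E\Delta_{m-1}^2\le\tfrac12,\qquad \Gamma^2M^\gamma\varphi(\gamma)^L\le\tfrac12. \tag{5}$$

*Resets.* The policy maintains $\|e\|\le D$. In both kinds of round, $\|e'-v\|\le D^+/2$. At a reset we therefore have
$$\sigma\le D^+<\|e'\|<2\|v\|,\qquad D'\le2\|e'\|\le4\|v\|\le C .$$
Thus $1\le j\le N:=\lceil\log_2(C/\sigma)\rceil$, and $H=\lceil\log_MN\rceil$ digits suffice.

*The controller can follow the policy.* If $m=0$, it makes no correction, which is right in either kind of round.

On receiving flag 1, it discards its record of $D$ and starts reading a new announcement. The first 0 after the $H$ digits marks the end. The announcement gives $j$ and the number of rounds lost before the flag arrived, and the controller counts the later rounds itself. Each of these rounds multiplies $D$ by $\Gamma$, so it recovers $D$.

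On receiving flag 0, it knows that no reset has occurred since the last flag 1, or since the start. Its record of the kind of round is then correct, and so is its value of $D$ in a refinement round.

*Potential.* Let $i$ be the queue length, and set
$$V=\begin{cases}D^2,&i=0,\\ D^2M^{\gamma(i+L)},&i>0.\end{cases}$$
Let $V^+$ be its value at the end of a round, before any reset. The number $m$ is independent of the history at the start of the round. In a refinement round, (5) shows that $V^+$ has conditional mean at most $V/2+\sigma^2$.

After an announcement round, the queue is empty or has length at most $i-m+1$. Since $m\le L$, in either case
$$V^+\le\Gamma^2M^{-\gamma(m-1)}V .$$
By (5), the conditional mean of $V^+$ is at most $V/2$.

After a reset, $V'\le16\|v\|^2M^{\gamma(H+1+L)}$. So in all cases $V'\le V^++CN^\gamma\|v\|^2$, and Lemma 7 applies with $G=CN^\gamma$. With $\sigma=1/T$, Lemma 6 gives
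$$\mathbb E\,\mathsf{Alg}\le C(\log T)^\gamma\,\mathbb E\,\mathsf{Opt}+C/T.\qquad∎$$

### C. Proof of the Lower Bounds in Theorem 1

**Lemma 9.** *Consider the $(M,p)$ erasure link. Let $\omega_0,\dots,\omega_{\ell-1}\in\mathbb R^n$ be not all zero, with $\ell+k\le T^{1/4}$. Put $\zeta_t=\sum_{i<t}A^{t-1-i}\omega_i$ and $N=\lfloor\frac14\log_2T\rfloor$, and let $S_t\sim\mathrm{Bin}(t,1-p)$. Then*
$$\mathsf{CR}(T)\ge c\,\frac{\sum_{t=1}^{\ell}\|\zeta_t\|^2\,\Pr(M^{S_{t+k}}\le N/2)}{\sum_i\|\omega_i\|^2},$$
*where $c$ is independent of $\ell$, $k$ and $\omega$.*

*Proof.* Normalize so that $\max_i\|\omega_i\|=1$. Divide time into $\lfloor T/(\ell+k)\rfloor$ frames of length $\ell+k$. For the frame starting at $f$, independently draw $j\in\{1,\dots,N\}$ with probability $\epsilon4^j$. The normalizing constant satisfies $\epsilon\ge T^{-1/2}/2$. Set $w_{f+k+i}=2^{-j}\omega_i$ for $i<\ell$, and let all other disturbances vanish.

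The expected energy per frame is $\epsilon N\sum_i\|\omega_i\|^2$, so $\mathbb E\|w\|_2^2\ge1$. A policy with ratio $\kappa\ge1$ therefore has $\mathbb E\,\mathsf{Alg}\le C\kappa\,\mathbb E\|w\|_2^2$.

Fix a frame and $1\le t\le\ell$. Condition on the seed, the earlier frames and the erasure pattern. Outputs before time $f$ do not depend on $j$, and outputs before time $f+k+t$ do not depend on later frames. Hence
$$x_{f+k+t}=2^{-j}\zeta_t+y_j,$$
where $y_j$ takes at most $M^{S}$ values as $j$ varies. Here $S$ counts the unerased symbols among the first $t+k$ of the frame.

The open balls with centres $-2^{-j}\zeta_t$ and radii $2^{-j}\|\zeta_t\|/3$ are disjoint. So at least $N-M^S$ values of $j$ have $\|x_{f+k+t}\|^2\ge4^{-j}\|\zeta_t\|^2/9$. It follows that
$$\mathbb E\|x_{f+k+t}\|^2\ge\frac{\epsilon N}{18}\|\zeta_t\|^2\Pr(M^{S_{t+k}}\le N/2).$$
Sum over $t$ and over frames, and apply Lemma 6. ∎

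*Part (a).* Take $\omega_0=\omega_*$ and all other $\omega_i=0$. Let $m=\lfloor\log_M(N/2)\rfloor$, and let $\tau$ be the number of channel uses needed for $m$ deliveries. Then $\Pr(S_t\le m)\ge\Pr(\tau=t)$, and
$$\mathbb E\rho^{2\tau}=\Big(\frac{(1-p)\rho^2}{1-p\rho^2}\Big)^m=M^{\beta m}.$$

Reweighting by $\rho^{2\tau}$ makes $\tau$ a sum of $m$ geometric variables with failure probability $p\rho^2$. Take $\ell=\lceil2m/(1-p\rho^2)\rceil$. By Markov's inequality, the event $\tau\le\ell$ carries at least half the weight. Lemma 9 gives
$$\mathsf{CR}(T)\ge c\rho^{-2k}\,\mathbb E[\rho^{2\tau};\,k<\tau\le\ell+k]\ge c\big(\tfrac12\rho^{-2k}M^{\beta m}-1\big).$$
Since $\mathsf{CR}(T)\ge1$, we obtain, uniformly for $k\le T^{1/5}$,
$$\mathsf{CR}(T)\ge c\rho^{-2k}(\log T)^\beta. \tag{6}$$

*Part (b).* This is the usual volume argument; compare [7]. Draw $w_0$ uniformly from $\mathbb B$, set the other disturbances to zero, and let $j$ attain the maximum in $\mu$.

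Given the seed and the erasure pattern, $z_T$ takes at most $M^S$ values, where $S\sim\mathrm{Bin}(T+k,1-p)$. Considering the top $j$ singular directions of $A^{T-1}$, the conditional probability that $\|x_T\|\le y$ is at most $CM^Sy^j/\pi_j(A^{T-1})$. Choose $y$ to make this $1/2$. By (1),
$$\mathbb E\|x_T\|^2\ge c\,\pi_j(A^{T-1})^{2/j}\,\mathbb EM^{-2S/j}\ge c\mu^T,$$
whereas $\mathsf{Opt}\le C$. ∎

### D. Proof of Theorem 2(a)

We may assume $s_*>0$. Fix $s\in(0,s_*)$, and allow $k=O(\log T)$. We show that every achievable ratio $\kappa$ satisfies
$$\kappa^{1-s}\ge\rho^{-2k}T^{s-o(1)}. \tag{7}$$
For fixed $k$, letting $s\uparrow s_*$ proves the claim. We may assume $\kappa\le T^{s/(1-s)}$, since otherwise (7) is immediate.

*An auxiliary channel.* Every pair of inputs has $\rho^2\psi_{aa'}(s')>1$ for $s'\in[0,s]$. In particular, its two output laws have a nonempty common support. For distributions $U$ on that support,
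$$\min_U\big[s'\,\mathrm{KL}(U\|W(\cdot|a))+(1-s')\,\mathrm{KL}(U\|W(\cdot|a'))\big]=-\log\psi_{aa'}(s').$$
The bracket is continuous, convex in $U$ and affine in $s'$. By the minimax theorem, there are $\eta>0$ and distributions $U_{aa'}$ that make it at most $2\log\rho-\eta$ for all $s'\in[0,s]$.

Choose $L=\Theta(\log T)$ with $L>k$ and $\eta L\ge(\log T)/(1-s)$. Put $\Lambda=\kappa T/L$, so that $1<\Lambda\le e^{\eta L}$.

*Two disturbance sequences.* Let $P_0$ refer to $w=0$. The expected cost is then at most 1, so some $f$ with $0\le f\le T-L$ satisfies
$$\sum_{t=1}^L\mathbb E_0\|x_{f+t}\|^2\le CL/T .$$
Let $P_1$ refer to the sequence whose only nonzero term is $w_{f+k}=\omega_*$. Then $\sum_{t=1}^L\mathbb E_1\|x_{f+t}\|^2\le C\kappa$.

Let $P_i^t$ be the law of the seed and the outputs before time $f+t$. Note that $P_0^0=P_1^0$. Define
$$O_t=\int\min\{\Lambda\,dP_0^t,\ dP_1^t\}\le1 .$$
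For $t>k$, a given seed and output history produce states that differ by $A^{t-k-1}\omega_*$ under the two sequences. One of these states has norm at least $c\rho^{t-k}$. Thus
$$c\rho^{2(t-k)}O_t\le\Lambda\,\mathbb E_0\|x_{f+t}\|^2+\mathbb E_1\|x_{f+t}\|^2 .$$
Summing, and using $O_t\le1$ for $t\le k$, gives
$$\sum_{t=1}^L\rho^{2t}O_t\le C\rho^{2k}\kappa. \tag{8}$$

*Change of measure.* Given the seed and past outputs, let $a_i,a_i'$ be the inputs sent at time $i$ under the two sequences. Define $\tilde P$ by starting from $P_0^0$ and drawing $b_i\sim U_{a_ia_i'}$ for $i\ge f$. Put
$$X_t=\sum_{i=f}^{f+t-1}\log\frac{W(b_i|a_i)}{U_{a_ia_i'}(b_i)},\qquad Y_t=\sum_{i=f}^{f+t-1}\log\frac{W(b_i|a_i')}{U_{a_ia_i'}(b_i)} .$$
Then $\rho^{2t}O_t\ge\tilde{\mathbb E}\,\Phi_t$, where $\Phi_t=\rho^{2t}\min\{\Lambda e^{X_t},e^{Y_t}\}$.

Under $\tilde P$, the increments of $X$ and $Y$ are bounded. For $s'\in\{0,s\}$, the process
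$$s'X_t+(1-s')Y_t+2t\log\rho$$
has conditional drift at least $\eta$. Apply Doob's inequality to the martingale parts. With probability at least $1/2$, both processes are at least $\eta t-C\sqrt L$ for all $t\le L$. On this event there are two cases.

* Suppose $Y_t-X_t$ first reaches $\log\Lambda$ at some $t\le L$. It overshoots by at most a constant, so
$$\Phi_t\ge c\Lambda^s\rho^{2t}e^{sX_t+(1-s)Y_t}\ge c\Lambda^se^{-C\sqrt L}.$$
* Otherwise, $\Phi_L=\rho^{2L}e^{Y_L}\ge e^{\eta L-C\sqrt L}\ge\Lambda^se^{-C\sqrt L}$.

The left side of (8) is therefore at least $c\Lambda^se^{-C\sqrt L}=(\kappa T)^sT^{-o(1)}$. This proves (7). ∎

### E. Proof of Theorem 2(b)

*Parameters.* Write $\psi$ and $\chi$ for the quantities of the pair in (3). The function $\psi$ is convex and continuous, and (3) gives $\rho^2\min\psi<1$. Hence $\rho^2\psi<1$ immediately to the right of $s_*$.

Choose $s_*<s_0<s<1$ with $s$ arbitrarily close to $s_*$, and put $q=2/(1-s)$. Then choose $\bar\rho>\rho$ such that
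$$\bar\rho^{\,2}\psi(s_0)<1,\qquad \min\{\theta\chi,(1-\theta)E_W(r)\}>q\log\bar\rho. \tag{9}$$
We have $\|A^t\|\le C\bar\rho^{\,t}$. Let $L_1=\lceil\theta L\rceil$. We will choose $\Lambda$ first and $L$ afterwards.

*Potential.* Put $y=(\|e\|/D)^q$ and
$$V=D^2+\frac{\|e\|^q}{D^{q-2}}=(1+y)D^2\ge\|e\|^2 .$$
Let $\tilde e=e'-v$. Since $D'\ge\sigma$,
$$V'\le\tilde V+2^q\sigma^{2-q}\|v\|^q,\qquad \tilde V:=D'^2+2^q\frac{\|\tilde e\|^q}{D'^{\,q-2}}. \tag{10}$$
Given $(e,D)$, the quantity $\tilde V$ depends only on the round's channel outputs. Their law is unaffected by disturbances within the round. We show that $\tilde V$ has conditional mean at most $V/2+\sigma^2$.

*The test.* Let $P_I$ be the law of the outputs given $I$. For $s'\in[0,1]$ and $t\le L_1$, Markov's inequality gives
$$P_1(\tau>t)\le P_1(Z_t<\Lambda)\le\Lambda^{s'}\psi(s')^t. \tag{11}$$
Also $P_0(\tau=t)\le\Lambda^{-1}P_1(\tau=t)$, because $Z_\tau\ge\Lambda$. Using (9), and (11) with $s'=s_0$, we get
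$$\mathbb E_1[\bar\rho^{\,2\tau};\text{alarm}]\le C\Lambda^{s_0},\qquad \mathbb E_0[\bar\rho^{\,2\tau};\text{alarm}]\le C\Lambda^{s_0-1}. \tag{12}$$

*Alarm rounds.* Here $\tilde e=A^\tau e$. Since $2/q=1-s$ and $(q-2)/q=s$,
$$\tilde V\le C\bar\rho^{\,2\tau}\Lambda^{-s}(\Lambda+y)D^2 .$$
If $I=1$ then $\Lambda+y\le2y$, and if $I=0$ then $\Lambda+y\le2\Lambda$. In both cases, (12) yields
$$\mathbb E[\tilde V;\text{alarm}]\le C\Lambda^{s_0-s}V .$$
The constants so far are independent of $\Lambda$ and $L$. Fix $\Lambda$ so that this bound is at most $V/4$.

*Refinement rounds.* Here $D'\ge D/4$, so
$$\tilde V\le D^2/16+\sigma^2+8^q\|\tilde e\|^q/D^{q-2}.$$
Fix $\delta>0$ with $(8\delta)^q\le1/16$, and use a $\delta$-net contained in $\Lambda^{1/q}A^L\mathbb B$. By (1), its size can be taken to be at most $C\max\{1,\max_j\pi_j(A^L)\}=e^{hL+o(L)}$. For large $L$, a code of rate $r$ and length $L-L_1$ has enough messages.

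If $I=0$ and decoding is correct, then $\|\tilde e\|\le\delta D$, and the last term is at most $V/16$. Every other refinement round has a missed alarm or a decoding error. There the last term is at most $C\bar\rho^{\,qL}V$, with $C$ independent of $L$.

By (11), a missed alarm has probability at most $\Lambda e^{-\chi L_1}$. By (9), this is $o(\bar\rho^{-qL})$, and the code can be chosen with error probability $o(\bar\rho^{-qL})$. Fix $L$ so that these events contribute at most $V/8$.

*Conclusion.* Adding the contributions gives $\mathbb E[\tilde V\mid e,D]\le V/2+\sigma^2$. Since $\|v\|\le C$, inequality (10) lets us apply Lemma 7 with
$$G=C\sigma^{2-q}=C\sigma^{-2s/(1-s)}. \tag{13}$$
Take $\sigma^2=c/T$ with $c$ small. Lemma 6 gives $\mathsf{CR}(T)=O(T^{s/(1-s)})$. Let $s\downarrow s_*$ and combine with part (a). ∎

### F. Proof of Theorem 3

*Lower bound.* Choose $|\lambda|=1$ and a complex unit vector $g$ with $(A-\lambda I)^\nu g=0$ and $(A-\lambda I)^{\nu-1}g\ne0$. The input $\omega_i=\lambda^ig$ has response
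$$\zeta_t=\sum_{j<\nu}\binom{t}{j+1}\lambda^{t-1-j}(A-\lambda I)^jg,$$
whose norm is at least $ct^\nu$ for large $t$. So either the real or the imaginary part of $\omega$ has $\sum_{t\le\ell}\|\zeta_t\|^2\ge c\ell^{2\nu+1}$, and its energy is at most $\ell$. Apply Lemma 9 with $\ell=\lfloor\log_M(N/2)\rfloor-k$. All the probabilities there equal one, so $\mathsf{CR}(T)\ge c\ell^{2\nu}$.

*Upper bound.* Use rounds of length $L=\lceil2\log_M\log T\rceil$, and put $\Gamma=\max_{0\le i\le2L}\|A^i\|\le CL^{\nu-1}$. In round $i$, send a point $\hat e^{(i)}$ with
$$\|e^{(i)}-\hat e^{(i)}\|\le\big(\tfrac12\|e^{(i)}\|+1/T\big)/\Gamma .$$
The controller adds $A^L\hat e^{(i)}$. Then
$$\|e^{(i+1)}\|\le\tfrac12\|e^{(i)}\|+1/T+\|v_i\|,$$
so $\|e^{(i)}\|\le CL^\nu$ by induction. It therefore suffices to use the origin and $(C\Gamma)^n$ points in each of $O(\log T)$ dyadic shells. The total is below $(\log T)^2\le M^L$, so the message fits in one round.

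The same recursion gives $\sum_i\|e^{(i)}\|^2\le C(L\Gamma^2\|w\|_2^2+1/T)$, summing over the rounds in the horizon. At any time in round $i+1$, the error is at most $\frac12\|e^{(i)}\|+1/T+\Gamma\sum\|w_t\|$, where the sum runs over rounds $i$ and $i+1$. In the first round only the last term is present. The total squared error is thus at most $C(L^2\Gamma^2\|w\|_2^2+L/T)$. Lemma 6 gives $\mathsf{CR}(T)=O(L^{2\nu})$. ∎

### G. Proofs of Corollaries 4 and 5

*Corollary 4.* Put $\varepsilon'=\varepsilon/(M-1)$. For distinct inputs,
$$\psi(s)=(1-\varepsilon)^{1-s}\varepsilon'^{\,s}+(1-\varepsilon)^s\varepsilon'^{\,1-s}+(M-2)\varepsilon' .$$
As $\varepsilon\to0$, we have $\psi(y/\log(1/\varepsilon))\to e^{-y}$ locally uniformly in $y\ge0$. This gives the asymptotics of $s_*$ and $\alpha$. Also, $\chi\ge-\log\psi(1/2)\to\infty$.

Fix $\theta$ and $r$ with $h/(1-\theta)<r<\log M$. The Gilbert–Varshamov bound gives codes of rate $r$ and some relative distance $\delta>0$. At length $\ell$, their error probability is at most $2^\ell\varepsilon^{\delta\ell/2}$. Hence $E_W(r)\to\infty$, and (3) holds for small $\varepsilon$. ∎

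*Corollary 5.* The first claim follows from (6), or from (7) with $s$ close to $s_*$.

For the second, ignore surplus predictions and take $k=\lceil(1+\epsilon)\Psi/(2\log\rho_-)\rceil$. Let $\Pi$ be the spectral projection onto the unstable subspace, and let $A_u$ be the restriction of $A$ to it.

Run the estimator $k$ steps early, so that $\hat\xi_{t+k}$ is available at time $t$. In (2), use the estimate $A_u^{-k}\Pi\hat\xi_{t+k}$. Its error is
$$(I-\Pi)\xi_t-\sum_{i<k}A_u^{-i-1}\Pi w_{t+i}+A_u^{-k}\Pi(\xi_{t+k}-\hat\xi_{t+k}).$$
The first two terms are convolutions of $w$ with kernels that are summable uniformly in $k$. Put $\delta=\|A_u^{-k}\|^2=e^{-(1+\epsilon+o(1))\Psi}$. By (4) and Lemma 6,
$$\mathbb E\,\mathsf{Alg}\le C(1+\delta G)\,\mathbb E\,\mathsf{Opt}+C\delta\sigma^2T .$$

For erasure links, take $\sigma=1/T$ and $\beta<\gamma<(1+\epsilon)\beta$. Then $\delta G\to0$.

For noisy links, take $\sigma^2=c/(\delta T)$ with $c$ small, and $s_*<s<(1+\epsilon)s_*$ with $s$ close to $s_*$. By (13), $\delta G\le C(\delta T^s)^{1/(1-s)}\to0$.

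In both cases the additive term is at most 1. ∎
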